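\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm,dsfont,tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\id}{\mathds{1}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\DEOR}{\mathrm{DEOR}^{\mathcal{K}}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Two-process extraction by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sandfuchs, Ferradini and Renner showed that the bilinear extractor of Dodis et al.\ produces nearly uniform bits from two independent quantum processes acting on a shared pure state, provided that the outputs have enough min-entropy conditioned on the opposite input and the relevant side information. We give a short proof of their theorem, in the same finite-dimensional setting and under the same hypotheses. It consists of completing a square, Parseval's identity, and the Schmidt decomposition. It needs no collision entropies, channel dilations or XOR lemma, and it treats all output lengths at once. It also yields the classical error bound, which those authors conjectured to hold and which doubles the guaranteed output length.
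\end{abstract}

\section{Introduction}\label{sec:intro}

Two laboratories, too far apart to exchange a signal while they work, each run an imperfect random number generator (Figure~\ref{fig:setup}). The first obtains a string $X$ and leaks a quantum system $S$. The second obtains $Y$ and leaks $T$. The generators may have been entangled beforehand, so $X$ and $Y$ need not be independent. The distance guarantees only that the two \emph{processes} $\cM$ and $\cN$ act as a tensor product. The laboratories would like to combine their strings into a string $Z=\Ext(X,Y)$ that looks uniform to anyone holding $S$ and $T$, and even to someone who also learns $Y$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,>=stealth,box/.style={draw,rounded corners,minimum size=0.9cm}]
\node (r) at (-2.3,0) {$\rho_{AB}$};
\node[box] (M) at (0,0.7) {$\cM$};
\node[box] (N) at (0,-0.7) {$\cN$};
\node[box] (E) at (2.4,0) {$\Ext$};
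\draw[->] (r) -- node[above]{$A$} (M);
\draw[->] (r) -- node[below]{$B$} (N);
\draw[->] (M) -- node[above]{$X$} (E);
\draw[->] (N) -- node[below]{$Y$} (E);
\draw[->] (E) -- (3.9,0) node[right]{$Z$};
\draw[->] (M) |- (3.9,1.5) node[right]{$S$};
\draw[->] (N) |- (3.9,-1.5) node[right]{$T$};
\end{tikzpicture}
\caption{\textbf{The two-process model of \cite{SFR25}.} The input $\rho_{AB}$ is pure and may be entangled. The strings $X,Y,Z$ are classical, and $S,T$ are quantum.}
\label{fig:setup}
\end{figure}

For independent strings without side information, the inner product gives one such bit \cite{CG88}, and the bilinear construction of Dodis, Elbaz, Oliveira and Raz gives many \cite{DEOR04}. Security was later established for product quantum side information \cite{KK10,MSF25}, for quantum Markov chains \cite{APS16}, and for several kinds of entangled adversary \cite{ABJO21,BJK21}. The model of Figure~\ref{fig:setup} is due to Sandfuchs, Ferradini and Renner \cite{SFR25}. Their main theorem concerns the construction of \cite{DEOR04} with $n$-bit inputs, $m$-bit output and rank deficiency at most $r$. It says that if $\rho_{AB}$ is pure, $\Hmin(X|SB)_{\cM[\rho]}\ge k_1$ and $\Hmin(Y|A)_{\cN[\rho]}\ge k_2$, then $Z$ is within trace distance $\frac12\sqrt{2^{2m+n+r-k_1-k_2}}$ of being uniform and independent of $YST$ \cite[Theorem~5.5]{SFR25}. Their proof first treats the inner product by means of collision entropies, and then passes to $m$ bits with a quantum XOR lemma. They conjecture that $2m$ can be replaced by $m$.

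Here we prove the theorem directly. Under the same hypotheses, we obtain the error
\begin{equation}\label{eq:main}
\varepsilon=\frac12\sqrt{(2^m-1)\,2^{\,n+r-k_1-k_2}}.
\end{equation}
This implies both their multi-bit theorem and their conjecture. For $m=1$ and $r=0$ it is exactly their single-bit theorem \cite[Theorem~4.4]{SFR25}.

The idea is to turn any bias of $Z$ into a guess for $Y$. The min-entropy of $X$ supplies an operator $\sigma$ of small trace that dominates every conditional state of $SB$. Completing a square bounds each block of the deviation from uniform by a multiple of $\sigma$ plus a positive remainder. By Parseval's identity, the rescaled remainders add up, on $B$, to at most $\rho_B$. Since the input is pure, they can be prepared on $B$ by measuring $A$. Their contribution to the error is then the probability that this measurement guesses $Y$, which is small by assumption.

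Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and recall the model. The proof is in Section~\ref{sec:proof}. Section~\ref{sec:prior} compares it with earlier arguments, and Section~\ref{sec:outlook} lists some questions that it leaves open.

\section{Preliminaries and notation}\label{sec:prelim}

All systems are finite-dimensional. As in \cite{SFR25}, states may have trace less than one, and channels are completely positive maps that do not increase the trace. Identity operators and identity channels on other systems are left implicit. Table~\ref{tab:notation} lists the remaining conventions.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||l|}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline\hline
$|L|^2$ & The positive semi-definite operator $L^*L$\\ \hline
$\|L\|_1$ & The trace norm $\tr\sqrt{L^*L}$\\ \hline
$P^{-1/2}$ & The inverse of $P^{1/2}$ on its support, and zero on its kernel\\ \hline
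$\omega_Z$ & The uniform state of the classical system $Z$\\ \hline
$u\cdot v$ & The inner product of two bitstrings modulo $2$\\ \hline
\end{tabular}
\caption{\textbf{Conventions used below.}}
\label{tab:notation}
\end{table}

\begin{definition}[Instrument]
A channel from $A$ to $XS$ is an \emph{instrument} if it has the form $\cM[\,\cdot\,]=\sum_x\ket{x}\bra{x}_X\otimes\cM^x[\,\cdot\,]$, with completely positive maps $\cM^x$ from $A$ to $S$.
\end{definition}

\begin{definition}[Min-entropy]\label{def:hmin}
For $\rho_{XC}=\sum_x\ket{x}\bra{x}\otimes\rho_x$, the \emph{conditional min-entropy} is given by
\begin{equation}
2^{-\Hmin(X|C)_\rho}=\min\{\tr\sigma_C:\ \rho_x\le\sigma_C\text{ for all }x\}.
\end{equation}
\end{definition}

This is the usual definition, with the scalar factor absorbed into $\sigma_C$.

\begin{remark}[Two elementary facts]
For Hermitian $H$ and $P$,
\begin{equation}\label{eq:order}
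-P\le H\le P\quad\Longrightarrow\quad\|H\|_1\le\tr P,
\end{equation}
as one sees by comparing diagonal entries in an eigenbasis of $H$. Also, an instrument on $A$ cannot enlarge the marginal on $B$:
\begin{equation}\label{eq:nosignal}
\sum_x\tr_S\cM^x[\rho_{AB}]\le\rho_B.
\end{equation}
Indeed, for each vector $\ket{v}_B$, the map $\cM$ does not increase the trace of the positive operator $\bra{v}\rho_{AB}\ket{v}$ on $A$.
\end{remark}

\section{Two-process extractors}\label{sec:model}

We use the security notion of \cite[Definition~3.2]{SFR25}.

\begin{definition}[Strong two-process extractor]\label{def:extractor}
A function $\Ext:\{0,1\}^{n_1}\times\{0,1\}^{n_2}\to\{0,1\}^m$ is a \emph{$(k_1,k_2,\varepsilon)$ two-process extractor, strong in $Y$}, if the following holds. Let $\rho_{AB}$ be a pure state, and let $\cM$ (from $A$ to $XS$) and $\cN$ (from $B$ to $YT$) be instruments with
\begin{equation}\label{eq:hyp}
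\Hmin(X|SB)_{\cM[\rho]}\ge k_1\qquad\text{and}\qquad\Hmin(Y|A)_{\cN[\rho]}\ge k_2.
\end{equation}
Then the state $\rho^{\mathrm{out}}$ obtained from $(\cM\otimes\cN)[\rho_{AB}]$ by computing $Z=\Ext(X,Y)$ satisfies
\begin{equation}
\frac12\left\|\rho^{\mathrm{out}}_{ZYST}-\omega_Z\otimes\rho^{\mathrm{out}}_{YST}\right\|_1\le\varepsilon.
\end{equation}
\end{definition}

\begin{remark}[Weak extractors]
The weak notion of \cite{SFR25} assumes $\Hmin(Y|TA)_{\cN[\rho]}\ge k_2$ and asks for uniformity given only $ST$. It follows from the strong notion by tracing out $T$ in the hypothesis and $Y$ in the conclusion.
\end{remark}

\section{Extracting one or more bits}\label{sec:proof}

The extractor consists of $m$ bilinear forms, all of whose non-trivial sums have high rank.

\begin{definition}[The construction of Dodis et al.\ \cite{DEOR04}]\label{def:deor}
Let $m\ge1$, and let $\mathcal K=(K_1,\dots,K_m)$ be $n\times n$ matrices over $\mathbb F_2$ such that $K_s:=\sum_is_iK_i$ has $\rank K_s\ge n-r$ for every non-zero $s\in\{0,1\}^m$. For $x,y\in\{0,1\}^n$, put
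\begin{equation}
\DEOR(x,y):=(x\cdot K_1y,\ \dots,\ x\cdot K_my).
\end{equation}
\end{definition}

The deviation of its output from uniform is recorded by the real coefficients
\begin{equation}\label{eq:F}
F_{yz,x}:=\delta_{z,\DEOR(x,y)}-2^{-m}.
\end{equation}
The first lemma contains all that we need to know about them.

\begin{lemma}[Parseval bound]\label{lem:parseval}
Let $(L_x)_{x\in\{0,1\}^n}$ be operators on a common space, and let $W_{yz}:=\sum_xF_{yz,x}L_x$. Then
\begin{equation}\label{eq:parseval}
\sum_{y,z}|W_{yz}|^2\le\lambda\sum_x|L_x|^2,\qquad\text{where }\lambda:=(1-2^{-m})\,2^{n+r}.
\end{equation}
\end{lemma}

\begin{proof}
Parseval's identity $\sum_v|\sum_u(-1)^{u\cdot v}C_u|^2=2^\ell\sum_u|C_u|^2$, for $u,v\in\{0,1\}^\ell$, holds for operators $C_u$ because the cross terms cancel on summing over $v$. Put $\widehat L_v:=\sum_x(-1)^{x\cdot v}L_x$. Expanding the delta in \eqref{eq:F} in characters gives
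\begin{equation}
W_{yz}=2^{-m}\sum_{s\ne0}(-1)^{s\cdot z}\,\widehat L_{K_sy}.
\end{equation}
For $s\neq0$, the map $y\mapsto K_sy$ takes each value at most $2^r$ times. Using Parseval's identity in the first and last steps, we get
\[
\sum_{y,z}|W_{yz}|^2=2^{-m}\sum_{s\ne0}\sum_y|\widehat L_{K_sy}|^2
\le2^{-m}(2^m-1)\,2^r\sum_v|\widehat L_v|^2=\lambda\sum_x|L_x|^2.\qedhere
\]
\end{proof}

The second lemma is the only place where purity is used. It rests on the steering principle of Schr\"odinger \cite{Sch36} and of Hughston, Jozsa and Wootters \cite{HJW93}: every decomposition of $\rho_B$ can be prepared by measuring a purifying system. We include the construction.

\begin{lemma}[Guessing by steering]\label{lem:steering}
Let $\rho_{AB}$ be pure, and let $\cN$ be an instrument from $B$ to $YT$ with $\Hmin(Y|A)_{\cN[\rho]}\ge k_2$. If operators $G_y\ge0$ on $B$ satisfy $\sum_yG_y\le\rho_B$, then
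\begin{equation}
\sum_y\tr\cN^y[G_y]\le2^{-k_2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\sum_i\sqrt{p_i}\,\ket{a_i}\ket{b_i}$, with all $p_i>0$, be a Schmidt decomposition of $\rho_{AB}$, and define
\begin{equation}
E_y:=\sum_{i,j}\frac{\bra{b_i}G_y\ket{b_j}}{\sqrt{p_ip_j}}\,\ket{a_j}\bra{a_i}.
\end{equation}
In the Schmidt bases, $E_y$ is the transpose of $\rho_B^{-1/2}G_y\rho_B^{-1/2}$, so $E_y\ge0$ and $\sum_yE_y\le\id_A$. Since $0\le G_y\le\rho_B$, the operator $G_y$ is supported on the span of the $\ket{b_i}$, and substitution gives $\tr_A[E_y\rho_{AB}]=G_y$. By Definition~\ref{def:hmin}, there is $\tau_A$ with $\tr\tau_A\le2^{-k_2}$ and $\tr_T\cN^y[\rho_{AB}]\le\tau_A$ for all $y$. Hence
\[
\sum_y\tr\cN^y[G_y]=\sum_y\tr\bigl[E_y\,\cN^y[\rho_{AB}]\bigr]\le\sum_y\tr[E_y\tau_A]\le2^{-k_2}.\qedhere
\]
\end{proof}

Completing a square now joins the two lemmas.

\begin{theorem}\label{thm:main}
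For $\mathcal K$ as in Definition~\ref{def:deor} and all $k_1,k_2\ge0$, the function $\DEOR$ is a $(k_1,k_2,\varepsilon)$ two-process extractor, strong in $Y$, for
\[
\varepsilon=\frac12\sqrt{(2^m-1)\,2^{\,n+r-k_1-k_2}}.
\]
\end{theorem}

\begin{proof}
Take $\rho_{AB}$, $\cM$ and $\cN$ as in Definition~\ref{def:extractor}. Define the operators $\rho_x:=\cM^x[\rho_{AB}]$ and $\Delta_{yz}:=\sum_xF_{yz,x}\rho_x$ on $SB$. As $Y$ and $Z$ are classical, the quantity to be bounded is
\begin{equation}
d:=\left\|\rho^{\mathrm{out}}_{ZYST}-\omega_Z\otimes\rho^{\mathrm{out}}_{YST}\right\|_1=\sum_{y,z}\bigl\|\cN^y[\Delta_{yz}]\bigr\|_1.
\end{equation}

By \eqref{eq:hyp}, there is $\sigma$ on $SB$ with $\tr\sigma\le2^{-k_1}$ and $\rho_x\le\sigma$ for all $x$. Thus $\rho_x=\sigma^{1/2}P_x\sigma^{1/2}$, where $P_x:=\sigma^{-1/2}\rho_x\sigma^{-1/2}$ satisfies $0\le P_x\le\id$. Put $L_x:=P_x\sigma^{1/2}$ and $W_{yz}:=\sum_xF_{yz,x}L_x$. Then
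\begin{equation}\label{eq:factor}
\sigma^{1/2}W_{yz}=W_{yz}^*\sigma^{1/2}=\Delta_{yz}
\qquad\text{and}\qquad
|L_x|^2=\sigma^{1/2}P_x^2\sigma^{1/2}\le\rho_x.
\end{equation}

For any $t>0$, expanding $|t\sigma^{1/2}\mp W_{yz}|^2\ge0$ gives
\begin{equation}\label{eq:square}
\pm2t\,\Delta_{yz}\le t^2\sigma+|W_{yz}|^2.
\end{equation}
The completely positive map $\cN^y$ preserves both inequalities. Applying \eqref{eq:order} and summing over $y$ and $z$, we find
\begin{equation}\label{eq:split}
2td\le t^2\,2^m\sum_y\tr\cN^y[\sigma]+\lambda\sum_y\tr\cN^y[G_y],
\qquad\text{where }G_y:=\frac1\lambda\sum_z\tr_S|W_{yz}|^2\ge0.
\end{equation}

The first sum is at most $\tr\sigma\le2^{-k_1}$, because $\cN$ does not increase the trace. For the second, Lemma~\ref{lem:parseval}, \eqref{eq:factor} and \eqref{eq:nosignal} give, in turn,
\begin{equation}\label{eq:ensemble}
\sum_yG_y\le\sum_x\tr_S|L_x|^2\le\sum_x\tr_S\rho_x\le\rho_B.
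\end{equation}
So the second sum is at most $2^{-k_2}$, by Lemma~\ref{lem:steering}. Therefore
\begin{equation}
2td\le t^2\,2^{m-k_1}+\lambda\,2^{-k_2}.
\end{equation}
Choosing $t$ to make the two terms on the right equal yields $d\le\sqrt{\lambda\,2^{m-k_1-k_2}}=2\varepsilon$.
\end{proof}

\begin{remark}[Parameters]
For $m=1$ and $K_1$ the identity, Theorem~\ref{thm:main} gives the error $\frac12\sqrt{2^{n-k_1-k_2}}$ for the inner product, which is \cite[Theorem~4.4]{SFR25}. The estimate $2^m-1\le2^{2m}$ gives \cite[Theorem~5.5]{SFR25}. The estimate $2^m-1\le2^m$ gives the bound of \cite{DEOR04} for independent classical sources, as conjectured in \cite[Remark~5.6]{SFR25}. In particular, the error is at most a prescribed $\delta>0$ whenever
\begin{equation}
m\le k_1+k_2+2-n-r-2\log_2(1/\delta).
\end{equation}
The earlier bound requires the same inequality with $2m$ on the left.
\end{remark}

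\begin{remark}[Other functions]\label{rem:spectral}
For any $\Ext:\{0,1\}^{n_1}\times\{0,1\}^{n_2}\to\{0,1\}^m$ with $m\ge1$, define the matrix $F$ as in \eqref{eq:F}, and let $\|F\|$ be its largest singular value. For every vector $\ket{v}$ we have $\sum_{y,z}\|W_{yz}\ket{v}\|^2\le\|F\|^2\sum_x\|L_x\ket{v}\|^2$, by applying $F$ to each coordinate separately. So \eqref{eq:parseval} holds with $\lambda=\|F\|^2$. The proof of Theorem~\ref{thm:main} uses nothing else about the function. Hence $\Ext$ is a two-process extractor, strong in $Y$, with error $\frac12\|F\|\sqrt{2^{m-k_1-k_2}}$.
\end{remark}

\section{Relation to prior work}\label{sec:prior}

\subsection{The original proof}

The argument of \cite{SFR25} applies the Cauchy--Schwarz inequality with the symmetric weights $\hat\rho_{SB}^{\pm1/4}$, where $\hat\rho=\cM[\rho]$ (their Lemmas~4.2 and~A.4). This produces two collision-type quantities, which have to be converted into min-entropies. The conversion uses a Stinespring dilation of $\tr_X\circ\,\cM$, operator anti-monotonicity of $x\mapsto x^{-1/2}$, two data-processing inequalities, and a comparison of $H_2^\downarrow$ with $\Hmin$ (their Lemmas~4.3 and~A.3 and Theorem~4.4). The step from one bit to $m$ bits then calls on the XOR lemma of \cite{KK10} and an entropy bound for linear maps from \cite{MSF25}.

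We instead weight on one side only, and with the operator $\sigma$ from the definition of min-entropy. The quadratic term is then bounded as an \emph{operator}, in \eqref{eq:ensemble}, and not merely in trace. This is why $S$ can simply be traced out and the hypothesis on $Y$ used as it stands. Three elementary ingredients are common to both proofs: orthogonality of characters, the count of preimages under $K_s$, and transposition across a pure state.

The longer route does give something that ours does not. Lemma~4.2 of \cite{SFR25} bounds the single-bit error under collision-type hypotheses, which are weaker than the min-entropy hypotheses of the theorems.

\subsection{Independent sources and seeds}

Inequality \eqref{eq:square} is an operator version of the Cauchy--Schwarz step in the quantum leftover hash lemma \cite{Ren05}. An operator Cauchy--Schwarz inequality was applied to seeded extractors in \cite{BFS17}. Lemma~\ref{lem:parseval} is the classical calculation behind \cite{DEOR04}, carried out with operator coefficients. Matrix-valued Parseval identities were used for extraction by Fehr and Schaffner \cite{FS08}. Miller, Sandfuchs and Ferradini \cite{MSF25} used them to reach the classical bound for $\DEOR$ under product side information; see also \cite{HT16} for hashing with a non-uniform independent seed. Up to normalization, $\|F\|^2$ is the quantity that defines the spectral extractors of \cite{BFSS14}, which are shown there to be quantum-proof for a uniform independent seed. The last line of the proof of Lemma~\ref{lem:steering} is the easy direction of the relation between min-entropy and guessing probability \cite{KRS09}.

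\subsection{Quantum measurement adversaries}

Aggarwal, Boddu, Jain and Obremski \cite[Theorems~1 and~2]{ABJO21} showed that two-wise independent functions, which include $\DEOR$ for $r=0$, keep essentially their classical parameters against an entangled adversary who post-selects on local measurements. By rejection sampling, they extend this to states satisfying entropy conditions much like \eqref{eq:hyp}. So the classical dependence on $m$ was already known in that neighbouring setting. Their reduction assumes a stronger condition on $Y$, namely that the dominating operator is a multiple of the marginal state. Boddu, Jain and Kapshikar \cite{BJK21} pass to the ordinary min-entropy through an approximation step, with some loss in parameters. Theorem~\ref{thm:main} needs neither the stronger condition nor the approximation, and it allows $r>0$.

\section{Conclusions and outlook}\label{sec:outlook}

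Under the hypotheses of \cite{SFR25}, the extractor of Dodis et al.\ meets its classical error bound, and the proof needs only the definition of min-entropy and elementary linear algebra. The smoothing theorem of \cite[Theorem~6.3]{SFR25} treats the extractor as a black box, so \eqref{eq:main} can be inserted there. Two questions raised in that paper are not settled by our argument.

\begin{enumerate}
\item Can one extract from processes of much lower entropy? Every column of the matrix $F$ in Remark~\ref{rem:spectral} has squared norm $(1-2^{-m})2^{n_2}$. The bound given there is therefore below $\frac12$ only if $k_1+k_2>n_2$, whichever function is used.
\item What happens if the processes are only approximately independent? Our proof uses independence to write the output blocks as $\cN^y[\rho_x]$ and to obtain \eqref{eq:nosignal}. These are the two statements that would need approximate versions.
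\end{enumerate}

\end{document}
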